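\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sB}{\mathsf b}

\title{Multi-group Agnostic PAC Learnability without Unambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
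\maketitle

\begin{abstract}
A multi-group learner must output one predictor that competes with a benchmark class on each of many overlapping groups. Rothblum and Yona proved that, for a general loss with uniform convergence, such predictors can be learned whenever they always exist, provided that the loss is \emph{unambiguous}. We remove this assumption for every loss on a countable domain, and for every loss that tolerates rounding of predictions on an arbitrary domain. A counterexample on $[0,1]$ shows that it cannot be removed in complete generality. We also determine, up to logarithmic factors, how the cost of learning depends on the cost of evaluation. If $m$ examples suffice to estimate the loss of a fixed predictor, then $O(m^2)$ labeled examples suffice for multi-group learning, with the other parameters held fixed. Conversely, $\Omega(m^2/\log^2m)$ can be necessary, even with two groups, two hypotheses and an unambiguous loss. The upper bound rests on a new algorithm for multi-sample outcome indistinguishability.
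\end{abstract}

\section{Introduction}

A predictor that performs well on a population may perform poorly on some of the groups within it. Multi-group agnostic PAC learning \cite{RY21} addresses this concern. Given a collection $\G$ of groups and a benchmark class $\cH$, it asks for a single predictor whose loss on each $g\in\G$ is nearly as small as that of the best hypothesis for $g$.

When the loss is an average over individuals, this task is well understood. However, many criteria of interest in algorithmic fairness, such as calibration and individual fairness, are not averages of this kind. For general losses, two groups can make contradictory demands on their intersection, so a solution need not exist. Rothblum and Yona \cite{RY21} call a loss \emph{compatible} if a solution always exists. Their main theorem states that a compatible loss with uniform convergence is learnable if it is also \emph{unambiguous}: on a population consisting of one individual, exactly one prediction is optimal.

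Unambiguity is central to their proof. Together with compatibility, it forces optimal predictions to be given by a local rule $f(x,\E[y\mid x])$, which their learner applies to an estimate of $\E[y\mid x]$. Yet a loss that compares individuals with one another may have no opinion about a population of one. For example, consider ranking neighborhoods by their number of positive cases. The true ranking is optimal within every group, so the loss is compatible. But the ranking depends on the sizes of the neighborhoods, and no local rule produces it.

\subsection{Our contributions}

We study two questions about general losses with uniform convergence.
\begin{enumerate}
\item Does compatibility imply learnability when there is no local rule?
\item If $m$ examples suffice to evaluate a predictor, how many are needed to learn a multi-group predictor?
\end{enumerate}
Our answers are as follows.
\begin{enumerate}
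\item Compatibility is equivalent to learnability for \emph{every} such loss on a countable domain, with a sample bound that does not depend on the domain. The equivalence also holds on arbitrary domains if predictions can be rounded to finitely many values. This covers all classification losses and all losses that are Lipschitz in the predictions (Theorem~\ref{thm:main}). With an uncountable domain and no condition on the loss, the equivalence is false (Theorem~\ref{thm:uncountable}).
\item The dependence on $m$ is quadratic. For groups of mass at least $\gamma$ and constant confidence, our learner uses
\[
O\big((m/\gamma)^2+(m/\gamma)^{3/2}\log(2|\G||\cH|)\big)
\]
labeled examples. Some losses require $\Omega(m^2/(\gamma\log^2m))$, already when $|\G|=|\cH|=2$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Our learner maintains a model of the labels. It solves the multi-group problem \emph{in the model}, where compatibility guarantees a solution, and checks that solution on real data. A failed check distinguishes the model from reality and can be used to improve it. Two difficulties arise. The problem in the model still involves the unknown distribution of individuals, and a check examines many examples jointly. To handle the second, we show that outcome indistinguishability against $k$-sample distinguishers can be learned from $O(k^2)$ examples, which is optimal up to logarithmic factors.

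\subsection{Related work}

The closest work is \cite{RY21}. We know of no later strengthening of its theorem for general losses. For decomposable losses, Blum and Lykouris \cite{BL20} studied the online problem, Tosh and Hsu \cite{TH22} obtained near-optimal batch rates, and Okoroafor \cite{Oko26} obtained optimal rates with an ERM oracle. Multicalibration \cite{HKRR18} and single-sample outcome indistinguishability \cite{DKRRY21} now have near-optimal sample bounds as well \cite{CLNR26,NR26}. These results exploit the form of their objectives, and give better rates than ours in those special cases.

The last appendix of \cite{RY21} states a sample bound that is linear in the uniform convergence sample size. It is derived from a quoted bound for $k$-sample outcome indistinguishability that is linear in $k$. Our lower bound shows that neither statement holds with an absolute constant (Section~\ref{sec:limits}). The qualitative theorem of \cite{RY21} is unaffected, and our proof supplies a valid bound for it.

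Several of our tools are borrowed. Improving a model by repeatedly finding a distinguisher follows \cite{TTV09,HKRR18,DKRRY21}, and the distinguishers we use are essentially those of \cite{RY21}. We reuse a holdout set through the exponential mechanism \cite{MT07}, as in adaptive data analysis \cite{DFHPRR15,BNSSSU16}. Our leave-one-out estimate is in the spirit of \cite{ES81}. Enumerating the labelings of a sample comes from approximation schemes for dense problems \cite{AKK95,GGR98}, and rounding with one random seed per cell appears in \cite{NR26}. The lower bound uses a collision statistic, as in \cite{GR00}. The counterexample on $[0,1]$ is inspired by the ``estimating the maximum'' problem \cite{BHMSY19} and by Hart's proof that it has no Borel learner \cite{Har19}.

\paragraph{Discussion.}
Our results concern samples and make no claim about running time. The upper and lower bounds agree on the exponent of $m$. They leave open whether the leading term should scale as $1/\gamma$ or $1/\gamma^2$, and what the best coefficient of $\log(|\G||\cH|)$ is.

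\paragraph{Organization.}
Sections~\ref{sec:prelims} and~\ref{sec:multi} give the definitions. Section~\ref{sec:main} states the main theorem and divides it into three lemmas. Section~\ref{sec:limits} states the negative results. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelims}

\textbf{Setup and notation.} The domain $\X$ is a Borel subset of $\mathbb R^d$, and a predictor is a map $h:\X\to[0,1]$. For a distribution $\D$ on $\X\times\{0,1\}$, we write $\D_X$ for its marginal on $\X$. If a group $g\subseteq\X$ has positive mass, $\D_g$ is $\D$ conditioned on $x\in g$. The collections $\G$ and $\cH$ are finite and nonempty, and $N=|\G||\cH|$. Groups, predictors and all other maps are Borel. In particular, a learner's prediction at $x$ is a Borel function of $x$, its sample and its coins. Learners may use randomness, but the predictors they output are deterministic.

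\subsection{General loss functions}

A loss assigns a number $L_\D(h)\in[0,1]$ to each distribution and predictor. We write $L_\D(\cH)=\min_{h\in\cH}L_\D(h)$. For a sample $S=(x_i,y_i)_i$, the empirical loss $L_S(h)$ is the loss under the empirical distribution. It is a function of the triples $(x_i,y_i,h(x_i))$. No further structure is assumed.

\begin{definition}[Uniform convergence \cite{RY21}]
A loss has \emph{uniform convergence} if the following holds for all $\D$ and finite $\cH$. On i.i.d.\ samples $S$ of size at least $\mathrm{poly}(1/\alpha,1/\delta,\log|\cH|)$, with probability at least $1-\delta$, every $h\in\cH$ has $|L_S(h)-L_\D(h)|\le\alpha$.
\end{definition}

Our upper bounds use only one consequence of this property: there is a sample size $m_L(\alpha)\le\mathrm{poly}(1/\alpha)$ such that
\begin{equation}\label{eq:uc}
\Pr_{S\sim\D^{m_L(\alpha)}}\big[|L_S(h)-L_\D(h)|>\alpha\big]\le0.01\qquad\text{for all }\D\text{ and }h.
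\end{equation}

\begin{definition}[Unambiguous and $f$-proper losses \cite{RY21}]
A loss is \emph{unambiguous} if, whenever $\D_X$ is a point mass at $x$, a unique value $h(x)$ minimizes $L_\D(h)$. It is \emph{$f$-proper}, for a map $f:\X\times[0,1]\to[0,1]$, if $x\mapsto f(x,\E_\D[y\mid x])$ minimizes $L_\D$ for every $\D$.
\end{definition}

\begin{definition}[Roundable losses]
A loss is \emph{roundable} if for every $\alpha\in(0,1)$ there are a finite set $V_\alpha\subset[0,1]$ with $1\le\log_2|V_\alpha|\le\mathrm{poly}(1/\alpha)$ and a map $r_\alpha:[0,1]\to V_\alpha$ such that $L_\D(r_\alpha\circ h)\le L_\D(h)+\alpha$ for all $\D$ and $h$.
\end{definition}

Every loss for binary classifiers, extended to predictors by thresholding, is roundable. So is every loss that is Lipschitz in $h$ for the supremum norm, uniformly in $\D$.

\subsection{Outcome indistinguishability}

We use the framework of outcome indistinguishability (OI) \cite{DKRRY21} with a general finite label set $\Y$, where $|\Y|\ge2$. A \emph{model} $p$ specifies a distribution $p(\cdot\mid x)$ on $\Y$ for each $x$. The distribution $\D(p)$ draws $x\sim\D_X$ and then $y\sim p(\cdot\mid x)$. A \emph{$k$-sample distinguisher} is a map $A:(\X\times\Y)^k\to[0,1]$. Let $A[\D]$ be its mean on $k$ i.i.d.\ examples from $\D$, and let
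\[
\adv(A,p)=A[\D]-A[\D(p)].
\]
An \emph{auditor} receives a model and returns a list of distinguishers. The list may depend on the entire model. It may also depend on randomness, including unlabeled examples, that is drawn afresh for each call.

\section{Agnostic PAC with multiple groups}\label{sec:multi}

\begin{definition}[Compatibility]
A loss is \emph{compatible} if for all $\D,\cH,\G$ and $\eps>0$, some predictor $h$ has $L_{\D_g}(h)\le L_{\D_g}(\cH)+\eps$ for every $g\in\G$ of positive mass.
\end{definition}

This is implied by the definition in \cite{RY21}, which does not require $\G$ and $\cH$ to be finite.

\begin{definition}[Learnability]
An \emph{$(\eps,\delta,\gamma)$-learner} for $(L,\cH,\G)$ receives i.i.d.\ examples from an arbitrary $\D$. With probability at least $1-\delta$, it outputs $h$ such that
\[
L_{\D_g}(h)\le L_{\D_g}(\cH)+\eps\qquad\text{for all }g\in\G\text{ with }\D_X(g)\ge\gamma.
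\]
The loss is \emph{learnable} if, for all $\cH,\G$ and $\eps,\delta,\gamma\in(0,1)$, some such learner uses at most $\mathrm{poly}(1/\eps,1/\delta,1/\gamma,\log|\cH|,\log|\G|)$ examples.
\end{definition}

Lemma~4.3 of \cite{RY21} states that an unambiguous loss that is compatible in their sense is $f$-proper for some $f$. Their learner works for $f$-proper losses. The ranking example from the introduction lies outside that class.

\begin{proposition}\label{prop:example}
On every countable domain with at least two points, some compatible loss with uniform convergence is not $f$-proper for any $f$.
\end{proposition}

\begin{proof}
Let $c_\D(x)=\D(\{(x,1)\})$ and
\[
L_\D(h)=\E_{x,x'\sim\D_X}\big[(c_\D(x)-c_\D(x'))_+\cdot\mathbf 1[h(x)\le h(x')]\big].
\]
On a group $g$, the function $c_{\D_g}$ is a positive multiple of $c_\D$. Hence $h=c_\D$ has zero loss on every group, and $L$ is compatible.

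By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\alpha^{-2}\log(2/\delta))$ examples give $\|c_S-c_\D\|_\infty\le\alpha/4$ with probability $1-\delta/2$. Replacing $c_S$ by $c_\D$ then changes every $L_S(h)$ by at most $\alpha/2$. What remains is the average of a fixed bounded function over pairs from $S$. Its bias is at most $1/|S|$, so McDiarmid's inequality and a union bound give uniform convergence.

Finally, give two points $x,x'$ the label $1$. With masses $(2/3,1/3)$, optimality requires $f(x,1)>f(x',1)$. With masses $(1/3,2/3)$, it requires the reverse.
\end{proof}

\section{Compatibility $\iff$ Learnability without unambiguity}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $L$ have uniform convergence, and suppose that at least one of the following holds:
\[
\text{(a) $\X$ is countable;}\qquad\text{(b) $L$ is roundable;}\qquad\text{(c) $L$ is $f$-proper for some $f$.}
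\]
Then $L$ is learnable if and only if it is compatible.

More precisely, let $L$ be compatible, $m=m_L(\eps/6)$ and $k=\lceil200m/\gamma\rceil$. There is an $(\eps,\delta,\gamma)$-learner that uses
\[
O\Big(\big(k^2+k^{3/2}\log(2N)\big)\log(2/\delta)\Big)
\]
labeled examples and $O(u\log(2/\delta))$ additional unlabeled examples. Here $u=k^2\log k$ in case (a), $u=k^4\log^3(2N)\log^2|V_{\eps/6}|$ in case (b), and $u=0$ in case (c). All implied constants are absolute.
\end{theorem}

Case (c) contains every loss covered by the main theorem of \cite{RY21}. By Proposition~\ref{prop:example}, Theorem~\ref{thm:main} covers strictly more.

Learnability implies compatibility: run a learner with $\gamma$ smaller than the mass of every group of positive mass. For the converse, fix $\cH,\G,\eps,\gamma$, put $\alpha=\eps/6$, and let $m$ and $k$ be as in the theorem.

For a predictor $h$ and a pair $(g,h')\in\G\times\cH$, define a test $A^h_{g,h'}$ on finite sequences of examples. It outputs $1$, or \emph{fires}, if at least $m$ examples lie in $g$ and the first $m$ of them form a sample $S$ with
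\[
L_S(h)>L_S(h')+4\alpha.
\]
Otherwise it outputs $0$. Viewing these tests as $k$-sample distinguishers, let
\[
\viol_\D(h)=\max_{g\in\G,\,h'\in\cH}A^h_{g,h'}[\D].
\]

\begin{claim}\label{claim:tests}
The following hold for every $\D,h,g,h'$.
\begin{enumerate}
\item[(i)] Suppose $\D_X(g)=0$ or $L_{\D_g}(h)\le L_{\D_g}(h')+2\alpha$. Then on an i.i.d.\ sequence from $\D$ of any length, $A^h_{g,h'}$ fires with probability at most $0.02$.
\item[(ii)] If $\D_X(g)\ge\gamma$ and $L_{\D_g}(h)>L_{\D_g}(h')+\eps$, then $A^h_{g,h'}[\D]\ge0.96$.
\end{enumerate}
\end{claim}

\begin{proof}
Condition on which examples lie in $g$. If there are at least $m$, then $S\sim\D_g^m$. By \eqref{eq:uc}, both empirical losses are then $\alpha$-accurate with probability at least $0.98$. This proves (i). In (ii), the number of examples in $g$ has mean $\nu\ge200m$ and variance at most $\nu$. It is therefore smaller than $m$ with probability at most $4/\nu\le0.02$.
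\end{proof}

It thus suffices to find $h$ with $\viol_\D(h)\le0.9$. The next definition isolates this task when the conditional distribution of the labels is known. It takes the place of the local rule $f$.

\begin{definition}[Solver]\label{def:solver}
A \emph{solver} first draws a setup sample $R$ from $\D_X$. Whenever it is called with a model $p$ of binary labels, it may draw fresh coins and unlabeled examples, and it returns a predictor $h$. For every $\D_X$, there must be a function $\xi$ with $\E\,\xi(R)\le0.2$ such that
\[
\E\big[\viol_{\D(p)}(h)\mid R\big]\le\xi(R)\qquad\text{for all }p.
\]
\end{definition}

Theorem~\ref{thm:main} follows from three lemmas. The first is used in the proofs of the other two.

\begin{lemma}\label{lem:oi}
Let $\tau\in(0,1)$, let $k,N\ge1$ be any integers, and let $\lambda=\ln|\Y|$. Given an auditor that returns $N$ distinguishers on $k$ samples, Algorithm~\ref{alg:oi} calls it on $T=\lceil64k\lambda/\tau^2\rceil$ models $p_1,\dots,p_T$ and receives lists $\A_1,\dots,\A_T$ such that
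\[
\frac1T\sum_{t=1}^T\E\max_{A\in\A_t}\adv(A,p_t)\le\tau.
\]
The algorithm uses $O\big(k^2\lambda/\tau^2+k^{3/2}\sqrt\lambda\,\log(2N)/\tau^3\big)$ examples from $\D$.
\end{lemma}

\begin{lemma}\label{lem:solver}
A compatible loss satisfying the assumptions of Theorem~\ref{thm:main} has a solver. In case (a), it uses $O(k^2\log k)$ examples at setup and none afterwards. In case (b), it has no setup and uses $O(k^3\log^3(2N)\log^2|V_\alpha|)$ examples per call. In case (c), it uses no examples.
\end{lemma}

\begin{lemma}\label{lem:learn}
Given a solver, there is an $(\eps,\delta,\gamma)$-learner with the labeled sample complexity stated in Theorem~\ref{thm:main}. It sets up the solver $O(\log(2/\delta))$ times and makes $O(k)$ calls after each setup.
\end{lemma}

\begin{algorithm}[t]
\caption{$\mathtt{MultiSampleOI}(\tau)$}\label{alg:oi}
\begin{algorithmic}[1]
\STATE Set $\eta=\tau/4$, $T=\lceil64k\lambda/\tau^2\rceil$, $\beta=4\ln(2N)/\tau$ and $M=\lceil16\beta\sqrt T/\tau\rceil$.
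\STATE Draw a holdout set of $M$ blocks $b_1,\dots,b_M\sim\D^k$. Let $p_1(\cdot\mid x)$ be uniform.
\FOR{$t=1,\dots,T$}
\STATE Call the auditor on $p_t$ to obtain $\A_t=(A_{t,1},\dots,A_{t,N})$.
\STATE Let $a_{t,j}(b)=A_{t,j}(b)-\E A_{t,j}(\tilde b)$, where $\tilde b$ is $b$ with its labels redrawn independently from $p_t$. Let $\hat a_{t,j}=\frac1M\sum_ia_{t,j}(b_i)$.
\STATE Draw $j_t$ with probability proportional to $\exp(\beta\hat a_{t,j})$.
\STATE Set $p_{t+1}=\mathtt{Update}(p_t,A_{t,j_t},\eta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathtt{Update}(p,A,\eta)$}\label{alg:update}
\begin{algorithmic}[1]
\STATE Draw $s$ uniformly from $[0,1]$, and draw $2k-1$ fresh examples from $\D$.
\STATE Redraw each label from $p$ with probability $s^2$, independently. Call the result $z_1,\dots,z_{2k-1}$.
\STATE For a list of at least $k$ examples, let $U$ denote the average of $A$ over all ordered $k$-tuples of distinct positions in the list.
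\STATE Set $\psi(z)=s\,\big(U(z_1,\dots,z_{2k-1},z)-U(z_1,\dots,z_{2k-1})\big)$.
\RETURN the model $p'(y\mid x)\propto p(y\mid x)\exp(\eta\psi(x,y))$.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Lemma~\ref{lem:oi}}

A hybrid argument turns a $k$-sample distinguisher with constant advantage into a single-sample distinguisher $\psi$ with advantage about $1/k$. If we know only that $\psi$ is bounded, a boosting step gains about $1/k^2$ in logarithmic loss. This leads to $k^2$ rounds, each with at least $k$ fresh examples.

We first average the distinguisher over the halves of a sample of size $2k$. This preserves its advantage and reduces the second moment of $\psi$ to $O(1/k)$. A step of constant size then gains about $1/k$, so $O(k)$ rounds suffice. The second moment is naturally controlled under a mixture of $\D$ and $\D(p)$, whereas the update needs it under $\D(p)$. The mixing weight $s^2$ and the multiplier $s$ make this conversion at the cost of a constant factor.

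\subsection{Overview of Lemma~\ref{lem:solver}}

On a countable domain, we cannot learn $\D_X$ with a bounded number of examples. Instead we build a reference measure $\mu$ that slightly overestimates the mass of almost every point. Its total mass may be enormous. Compatibility provides a predictor that is competitive on \emph{every subset} under $\mu$. We then show that a sample from $\D_X$ is statistically close to a sample from $\mu$ conditioned on a suitable random subset. The guarantee therefore transfers to $\D_X$.

For a roundable loss, compatibility provides an unknown solution $h^*$ with finitely many values. If we had examples labeled by $h^*$, Lemma~\ref{lem:oi} would let us imitate it. We try every labeling of an unlabeled sample and keep the best result.

\subsection{Overview of Lemma~\ref{lem:learn}}

On a model $p$, the auditor calls the solver to obtain $h$ and returns the tests $A^h_{g,h'}$. These tests rarely fire on $\D(p)$. Lemma~\ref{lem:oi} finds a model for which they fire only slightly more often on $\D$. Repetition and validation then increase the confidence.

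\section{Limits of the equivalence}\label{sec:limits}

With a single group and two hypotheses, $O(m/\gamma)$ examples suffice for constant confidence, since we can evaluate both hypotheses and choose the better one. A second, overlapping group can nearly square the dependence on $m$.

\begin{theorem}\label{thm:lower}
For every integer $q\ge2$, there are a finite domain, a loss $L$ and collections with $|\G|=|\cH|=2$ such that:
\begin{enumerate}
\item $L$ is unambiguous, is $f$-proper for $f(x,v)=v$, and has uniform convergence with $m_L(\alpha)=O(\alpha^{-2}q\log q)$.
\item For every $\gamma\le2/3$, every $(1/500,1/20,\gamma)$-learner needs more than $q^2/\gamma$ labeled examples, even if it knows $\D_X$.
\end{enumerate}
\end{theorem}

This gives the lower bound $\Omega(m^2/(\gamma\log^2m))$, within the class of losses treated in \cite{RY21}. On these instances, the bound stated there would be $O(q\log q/\gamma)$.

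The theorem also shows that the exponent of $k$ in Lemma~\ref{lem:oi} is optimal. Take $\eps=1/500$, $\gamma=1/2$ and $k=\Theta(q\log q)$, and identify a model $p$ with the predictor $p(1\mid\cdot)$. The four tests $A^p_{g,h'}$ read $p$ only at their sample points, and $\viol_{\D(p)}(p)\le0.02$. If all four have advantage at most $0.2$, then $\viol_\D(p)\le0.22$, so $p$ solves the multi-group problem. Achieving this with probability $0.95$ therefore takes $\Omega(k^2/\log^2k)$ examples.

Finally, conditions (a)--(c) cannot all be dropped from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:uncountable}
On $\X=[0,1]$, there is a compatible loss with uniform convergence that is not learnable. For some $|\G|=|\cH|=2$, it has no Borel $(1/8,1/2,1/2)$-learner of any finite sample size.
\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{AKK95} S.~Arora, D.~Karger and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.

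\bibitem{BNSSSU16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

\bibitem{BHMSY19} S.~Ben-David, P.~Hrube\v s, S.~Moran, A.~Shpilka and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 2019.

\bibitem{BL20} A.~Blum and T.~Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.

\bibitem{CLNR26} N.~Collina, J.~Lu, G.~Noarov and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem{DFHPRR15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

\bibitem{DKRRY21} C.~Dwork, M.~P.~Kim, O.~Reingold, G.~N.~Rothblum and G.~Yona. Outcome indistinguishability. STOC, 2021.

\bibitem{ES81} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 1981.

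\bibitem{GGR98} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 1998.

\bibitem{GR00} O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

\bibitem{Har19} K.~P.~Hart. Machine learning and the Continuum Hypothesis. arXiv:1901.04773, 2019.

\bibitem{HKRR18} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold and G.~N.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

\bibitem{Kec95} A.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.

\bibitem{NR26} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem{Oko26} P.~Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

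\bibitem{RY21} G.~N.~Rothblum and G.~Yona. Multi-group agnostic PAC learnability. ICML, 2021. arXiv:2105.09989.

\bibitem{TH22} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.

\bibitem{TTV09} L.~Trevisan, M.~Tulsiani and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:oi} (multi-sample OI)}

Our potential is $\Phi(p)=\E_{(x,y)\sim\D}[-\ln p(y\mid x)]$. It is nonnegative, and $\Phi(p_1)=\lambda$. It stays finite throughout the algorithm because $|\psi|\le1$.

\begin{claim}\label{claim:update}
For every $A$, every $p$ of finite potential and every $\eta\in(0,1]$, Algorithm~\ref{alg:update} satisfies
\[
\E[\Phi(p)-\Phi(p')]\ge\frac{\eta\,(\adv(A,p)-\eta)}{4k}.
\]
\end{claim}

\begin{proof}
Put $P=\D$, $Q=\D(p)$ and $P_s=(1-s^2)P+s^2Q$. Given $s$, the examples $z_i$ are i.i.d.\ from $P_s$. We write $P\psi$ for $\int\psi\,dP$, and similarly for $Q$.

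\emph{First moment.} Let $F(s)=A[P_s]$. This is also the mean of the symmetric function $U(z_1,\dots,z_{2k})$ under $P_s^{2k}$. Differentiating the product measure gives
\[
F'(s)=2k\cdot2s\cdot\E\Big[\int U(z_1,\dots,z_{2k-1},z)\,d(Q-P)(z)\,\Big|\,s\Big]=-4k\,\E[P\psi-Q\psi\mid s].
\]
The second equality holds because constants integrate to zero against $Q-P$. Integrating over $s$,
\begin{equation}\label{eq:first}
\E[P\psi-Q\psi]=\frac{F(0)-F(1)}{4k}=\frac{\adv(A,p)}{4k}.
\end{equation}

\emph{Second moment.} Fix any list $\mathbf z$ of $2k$ examples. Let $c_i=U(\mathbf z)-U(\mathbf z_{-i})$, where $\mathbf z_{-i}$ omits position $i$. Let $I$ be a uniformly random ordered $k$-tuple of distinct positions. Put $\sigma_i=1$ if $i\in I$, and $\sigma_i=-1$ otherwise. Each sign is uniform, $U(\mathbf z)=\E_IA(\mathbf z_I)$, and $U(\mathbf z_{-i})=\E_I[A(\mathbf z_I)\mid\sigma_i=-1]$. Hence
\[
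c_i=\E_I\big[(A(\mathbf z_I)-\tfrac12)\sigma_i\big].
\]
For $i\ne j$ we have $\E\sigma_i\sigma_j=-1/(2k-1)$, so $\E\langle c,\sigma\rangle^2\le\frac{2k}{2k-1}\|c\|_2^2\le2\|c\|_2^2$. By Cauchy--Schwarz,
\[
\|c\|_2^2=\E_I\big[(A(\mathbf z_I)-\tfrac12)\langle c,\sigma\rangle\big]\le\|c\|_2/\sqrt2.
\]
Thus $\|c\|_2^2\le1/2$ for every list. When $\mathbf z\sim P_s^{2k}$, symmetry gives $\E c_{2k}^2\le1/(4k)$. Since $\psi(z_{2k})=s\,c_{2k}$ and $s^2Q\le P_s$ as measures, for every $s$ we obtain
\begin{equation}\label{eq:second}
\E[Q\psi^2\mid s]\le\frac1{4k}.
\end{equation}

\emph{Progress.} Using $e^v\le1+v+v^2$ for $|v|\le1$, and $\ln(1+v)\le v$,
\[
\Phi(p)-\Phi(p')=\eta P\psi-\E_x\ln\sum_yp(y\mid x)e^{\eta\psi(x,y)}\ge\eta(P\psi-Q\psi)-\eta^2Q\psi^2.
\]
Now take expectations and apply \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

The distribution of $s$ was used only to integrate $F'$, a polynomial of degree at most $2k-1$. We may therefore draw $s$ from the $k$-point Gauss--Legendre rule on $[0,1]$ instead. We do so when $\X$ is countable. Then only countably many models can arise in Appendix~\ref{app:countable}, and choosing a predictor for each raises no question of measurability.

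\begin{claim}\label{claim:select}
In each round, $\E\max_j\adv(A_{t,j},p_t)\le\E\,\adv(A_{t,j_t},p_t)+\tau/2$.
\end{claim}

\begin{proof}
Fix the auditor's randomness and all the examples and coins used by $\mathtt{Update}$. Then $p_t$ and $\A_t$ are determined by $j_1,\dots,j_{t-1}$.

Consider two holdout sets that differ in one block. Since $a_{t,j}$ takes values in $[-1,1]$, for the same history their scores $\hat a_{t,j}$ differ by at most $2/M$. The two conditional laws of $j_t$ therefore satisfy $\pi'\propto\pi e^v$ for some $v$ with $|v|\le2\beta/M$. By Hoeffding's lemma,
\[
\mathrm{KL}(\pi\|\pi')=\ln\E_\pi e^v-\E_\pi v\le2\beta^2/M^2.
\]
By the chain rule and Pinsker's inequality, the two laws of $(j_1,\dots,j_T)$ are within total variation distance $\theta=\beta\sqrt T/M\le\tau/16$.

Let $J$ be either $j_t$ or the first index $j_t^*$ maximizing $\adv(A_{t,j},p_t)$. In both cases the function $a_{t,J}$ is determined by the fixed randomness and $(j_1,\dots,j_T)$. Run the algorithm with $b_i$ replaced by an independent copy, but evaluate $a_{t,J}$ on the original $b_i$. This changes $\E\,a_{t,J}(b_i)$ by at most $2\theta$. The modified run has the same law as the original and is independent of $b_i$, so the new expectation is $\E\,\adv(A_{t,J},p_t)$. Averaging over $i$,
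\[
\big|\E\,\hat a_{t,J}-\E\,\adv(A_{t,J},p_t)\big|\le2\theta.
\]

Finally, the conditional law $\pi$ of $j_t$ has entropy at most $\ln N$, so
\[
\beta\,\E_{j\sim\pi}\hat a_{t,j}+\ln N\ge\ln\sum_je^{\beta\hat a_{t,j}}\ge\beta\,\hat a_{t,j_t^*}.
\]
Combining these bounds, the gap in the claim is at most $4\theta+(\ln N)/\beta\le\tau/2$.
\end{proof}

Each update uses fresh examples, so Claim~\ref{claim:update} applies conditionally on the past. Summing over the rounds gives
\[
\frac1T\sum_t\E\,\adv(A_{t,j_t},p_t)\le\eta+\frac{4k\lambda}{\eta T}\le\frac\tau2.
\]
Together with Claim~\ref{claim:select}, this proves the guarantee. The number of examples is $(2k-1)T+kM$, which is within the stated bound.\qed

\section{Proof of Lemma~\ref{lem:solver} (compatibility $\to$ solver)}

In case (c), return $h(x)=f(x,p(1\mid x))$, as in \cite{RY21}. This predictor minimizes the loss under $\D(p)_g$ for every group of positive mass. Claim~\ref{claim:tests}(i) gives $\viol_{\D(p)}(h)\le0.02$.

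\subsection{Countable domains}\label{app:countable}

For discrete distributions, write $\Hel^2(P,Q)=\sum_j(\sqrt{P(j)}-\sqrt{Q(j)})^2$. We use the following standard facts. The quantity $\Hel^2$ is jointly convex, is subadditive over products, does not increase under a common randomized map, and is at most the KL divergence. Total variation distance is at most $\Hel$. Finally,
\begin{equation}\label{eq:poi}
\Hel^2(\Poi(a),\Poi(b))=2-2e^{-(\sqrt a-\sqrt b)^2/2}\le(\sqrt a-\sqrt b)^2.
\end{equation}

The next claim says that an overestimated mass can be corrected by deleting the point at random.

\begin{claim}\label{claim:poisson}
For all $a,b\ge0$, there is $\pi\in[0,1]$ such that
\[
\Hel^2\big(\Poi(a),\ \pi\Poi(b)+(1-\pi)\delta_0\big)\le
\begin{cases}a(\sqrt b-\sqrt a)^2&\text{if }b\ge a,\\ a&\text{if }b<a.\end{cases}
\]
\end{claim}

\begin{proof}
If $b<a$ or $a\ge1$, take $\pi=1$ and use \eqref{eq:poi}. If $a=0$, take $\pi=0$. In the remaining case, $0<a<1$ and $b\ge a$, and we take $\pi=a/b$.

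Let $\mathcal K$ send an integer $j\ge0$ to $j+1$ with probability $1/(j+1)$, and to $0$ otherwise. The distribution $(1-a)\delta_0+a\,\mathcal K(\Poi(c))$ gives each $j\ge1$ the mass $ae^{-c}c^{j-1}/j!$. For $c=a$ it is $\Poi(a)$, and for $c=b$ it is $\pi\Poi(b)+(1-\pi)\delta_0$. By convexity and contraction under $\mathcal K$, the squared distance between these is at most $a\,\Hel^2(\Poi(a),\Poi(b))$. Apply \eqref{eq:poi}.
\end{proof}

\paragraph{The solver.}
Identify $\X$ with $\mathbb N$ or a finite initial segment of it, and write $w_x=\D_X(\{x\})$. Set
\[
\sigma=\frac1{100k},\qquad n=\lceil\sigma^{-2}\ln(1000k)\rceil.
\]
The setup sample $R$ consists of $n$ points. Let $\hat w$ be its empirical distribution and $x_{\max}$ its largest element. Define
\[
\mu_x=(\sqrt{\hat w_x}+\sigma)^2\quad\text{for }x\le x_{\max},\qquad\mu_x=0\quad\text{for }x>x_{\max}.
\]
Given $p$, let $\mathcal R$ be the distribution with marginal proportional to $\mu$ and labels drawn from $p$. The solver knows $\mathcal R$ exactly. By compatibility, there is a predictor $h$ such that
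\begin{equation}\label{eq:allsubsets}
L_{\mathcal R_J}(h)\le L_{\mathcal R_J}(\cH)+2\alpha\qquad\text{for every nonempty }J\subseteq\{1,\dots,x_{\max}\}.
\end{equation}
The solver returns such an $h$.

\paragraph{Analysis.}
Fix $R$. Let $\pi_x$ be given by Claim~\ref{claim:poisson} for $a=2kw_x$ and $b=2k\mu_x$. We compare two ways to generate a finite multiset of points.
\begin{enumerate}
\item Take $\Poi(2kw_x)$ copies of each $x$, independently.
\item Form a set $J$ by including each $x\le x_{\max}$ independently with probability $\pi_x$. Then take $\Poi(2k\mu_x)$ copies of each $x\in J$, independently.
\end{enumerate}
In both experiments the counts of different points are independent. The two multisets are therefore within total variation distance $\zeta(R)$, where
\[
\zeta(R)^2=4k^2\sum_xw_x\big(\sqrt{\hat w_x}+\sigma-\sqrt{w_x}\big)^2+2k\sum_{x:\,\mu_x<w_x}w_x.
\]
Put each multiset in uniformly random order and label its entries independently using $p$. This does not increase the distance.

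Given $J$, the second experiment produces an i.i.d.\ sequence from $\mathcal R_J$ of independent random length, or the empty sequence if $J=\emptyset$. Fix $(g,h')$. Either $J\cap g$ is empty, or $(\mathcal R_J)_g=\mathcal R_{J\cap g}$ and \eqref{eq:allsubsets} applies. By Claim~\ref{claim:tests}(i), $A^h_{g,h'}$ fires with probability at most $0.02$.

The first experiment produces an i.i.d.\ sequence from $\D(p)$ of length $\Poi(2k)$. By Chebyshev's inequality, the length is below $k$ with probability at most $2/k\le0.01$. A test that fires on a sequence also fires on every extension of it. Hence, for every $p$,
\[
\viol_{\D(p)}(h)\le\xi(R):=0.03+\zeta(R).
\]

It remains to bound $\E\,\zeta(R)$. For $w_x>0$,
\[
\E\big(\sqrt{\hat w_x}-\sqrt{w_x}\big)^2\le\frac{\E(\hat w_x-w_x)^2}{w_x}\le\frac1n\le\sigma^2.
\]
So the first term of $\zeta(R)^2$ has mean at most $16k^2\sigma^2=0.0016$.

For the second term, $\mu_x<w_x$ requires $x>x_{\max}$ or $\sqrt{\hat w_x}<\sqrt{w_x}-\sigma$. By exchangeability, the expected mass above $x_{\max}$ is at most $1/(n+1)$. By the Chernoff bound and $\mathrm{KL}\ge\Hel^2$, the other event has probability at most $e^{-n\sigma^2}$. So the second term has mean at most $2k(1/n+e^{-n\sigma^2})\le0.003$.

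Thus $\E\,\zeta(R)^2\le0.01$, and $\E\,\xi(R)\le0.13$.\qed

\subsection{Roundable losses}

Fix $p$ and write $V=V_\alpha$. Apply compatibility to $\D(p)$ with accuracy $\alpha$, and round the resulting predictor. This gives $h^*:\X\to V$ with excess loss at most $2\alpha$ on every group of positive mass. Hence $\viol_{\D(p)}(h^*)\le0.02$. The solver does not know $h^*$.

\paragraph{A single objective.}
Let $b=\lceil5000\ln(2N)\rceil$ and $K=bk$. Call a tuple $(x_i,v_i)_{i\le K}\in(\X\times V)^K$ \emph{consistent} if $x_i=x_j$ implies $v_i=v_j$. Define a function $\Psi$ that equals $1$ on inconsistent tuples. On a consistent tuple, let $h$ be any predictor with $h(x_i)=v_i$. Draw labels $y_i\sim p(\cdot\mid x_i)$ independently, and split the examples into $b$ blocks of size $k$. Set
\[
\Psi\big((x_i,v_i)_{i\le K}\big)=\E_y\max_{g,h'}\big(\text{fraction of blocks on which }A^h_{g,h'}\text{ fires}\big).
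\]
This does not depend on the choice of $h$, and the solver can evaluate it.

For $h:\X\to V$, let $\Psi(h)$ be the mean of $\Psi$ when $x_i\sim\D_X$ are independent and $v_i=h(x_i)$. Jensen's inequality and Hoeffding's bound on an expected maximum give
\[
\viol_{\D(p)}(h)\le\Psi(h)\le\viol_{\D(p)}(h)+\sqrt{\ln N/(2b)}.
\]
In particular, $\Psi(h^*)\le0.03$.

\paragraph{Imitating $h^*$.}
Let $\D^*$ be the law of $(x,h^*(x))$, and suppose for now that we can sample from it. Apply Lemma~\ref{lem:oi} with label set $V$, the single $K$-sample distinguisher $1-\Psi$, and $\tau=0.01$. This uses $n=O(K^2\log|V|)$ examples. The model $\rho$ of a uniformly random round satisfies
\[
\E\,\Psi[\D^*(\rho)]\le\Psi(h^*)+0.01\le0.04.
\]

Next we turn $\rho$ into a predictor. Define the \emph{level} of a tuple of points as the least $\ell\ge0$ such that its distinct points lie in distinct half-open dyadic cubes of side $2^{-\ell}$. Draw $99$ tuples from $\D_X^K$, and let $\ell$ be their largest level. By exchangeability, a fresh tuple has level above $\ell$ with probability at most $0.01$. Give each cube of side $2^{-\ell}$ an independent uniform seed in $(0,1)$. Let $h(x)$ be the quantile of $\rho(\cdot\mid x)$ specified by the seed of the cube containing $x$.

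On a tuple of level at most $\ell$, the values of $h$ at distinct points are independent, with laws $\rho(\cdot\mid x)$. We can generate them by drawing all $v_i\sim\rho(\cdot\mid x_i)$ independently and giving each point the value at its first occurrence. If $(x_i,v_i)_i$ is consistent, this changes nothing. If it is not, $\Psi$ already has its maximum value on it. Therefore
\[
\E\,\Psi(h)\le\E\,\Psi[\D^*(\rho)]+0.01\le0.05.
\]

\paragraph{The solver.}
Draw $n$ unlabeled points, and run the preceding construction on each of their $|V|^n$ labelings. One labeling agrees with $h^*$, so the smallest value of $\Psi$ among the resulting predictors has mean at most $0.05$. Draw $\lceil5000\,n\ln|V|\rceil$ fresh tuples from $\D_X^K$, and return the candidate $\hat h$ with the smallest empirical value of $\Psi$. By the same bound on an expected maximum,
\[
\E\,\viol_{\D(p)}(\hat h)\le\E\,\Psi(\hat h)\le0.06.
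\]
The number of unlabeled examples is $O(Kn\log|V|)=O(k^3\log^3(2N)\log^2|V|)$.\qed

\section{Proof of Lemma~\ref{lem:learn} (solver $\to$ learnability)}

Set up the solver, and condition on its setup sample $R$. Consider the auditor that passes its model to the solver, receives $h$, and returns the $N$ tests $A^h_{g,h'}$. Run Algorithm~\ref{alg:oi} with this auditor, binary labels and $\tau=0.2$. Let $h_t$ be the solver's answer in round $t$. Then
\[
\viol_\D(h_t)\le\viol_{\D(p_t)}(h_t)+\max_{A\in\A_t}\adv(A,p_t).
\]
Each call uses fresh randomness, so the first term has conditional mean at most $\xi(R)$. By Lemma~\ref{lem:oi}, for a uniformly random $t$ the second has conditional mean at most $0.2$. Averaging over $R$ gives $\E\,\viol_\D(h_t)\le0.4$. By Markov's inequality, $\viol_\D(h_t)\le0.8$ with probability at least $1/2$.

Repeat this procedure independently $r=\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some candidate has violation at most $0.8$. Draw $O(\log(2rN/\delta))$ fresh blocks from $\D^k$. By Hoeffding's inequality, with probability at least $1-\delta/2$ they estimate all $rN$ firing probabilities to within $0.05$. Return the candidate with the smallest estimated violation.

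When both events occur, the output has violation at most $0.9$. By Claim~\ref{claim:tests}(ii), its excess loss is at most $\eps$ on every group of mass at least $\gamma$. The number of labeled examples is
\[
O\big(r\,(k^2+k^{3/2}\log(2N))+k\log(2rN/\delta)\big),
\]
and the last term is dominated by the others. Each repetition makes $T=O(k)$ calls to the solver. This proves the lemma and, with Lemma~\ref{lem:solver}, Theorem~\ref{thm:main}.\qed

\section{Proofs of the negative results}

Both proofs use the following construction, which makes the benchmark perfect on each group without helping the learner. Suppose $\X$ contains a set $Z$ and two further points $\sa,\sB$. Let
\[
\G=\{Z\cup\{\sa\},\ Z\cup\{\sB\}\},\qquad\cH=\{h\equiv0,\ h\equiv1\}.
\]
Given a loss $B$, define
\[
\bar B_\D(h)=\min\Big\{B_\D(h),\ \Pr_\D[h(x)\ne0\text{ or }x=\sB],\ \Pr_\D[h(x)\ne1\text{ or }x=\sa]\Big\}.
\]
If all three terms are estimated to within $\alpha$, so is their minimum. The last two are averages over individuals, so $\bar B$ has uniform convergence whenever $B$ does.

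\begin{claim}\label{claim:gadget}
Suppose $\sa$, $\sB$ and $Z$ have equal positive mass. Then $\bar B_{\D_g}(\cH)=0$ for both groups, and every $h$ satisfies
\[
\max_{g\in\G}\bar B_{\D_g}(h)\ge\min\Big\{\tfrac14,\ \min_{g\in\G}B_{\D_g}(h)\Big\}.
\]
\end{claim}

\begin{proof}
The constant $0$ has zero loss on $Z\cup\{\sa\}$, and the constant $1$ has zero loss on $Z\cup\{\sB\}$. Any $h$ differs from one of these constants on at least half of the mass of $Z$. By symmetry, assume that the constant is $0$. On $Z\cup\{\sa\}$, the second term of $\bar B$ is then at least $1/4$, and the third is at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (the quadratic lower bound)}

\paragraph{The loss.}
Let $Z$ consist of $q^2$ bins of $32$ points each, and let $\X=Z\cup\{\sa,\sB,\mathsf o\}$. Write $x\approx x'$ if $x$ and $x'$ are \emph{distinct} points of the same bin. For independent examples $(x,y),(x',y')$ from $\D$, put
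\[
C_\D(h)=\E\big[\mathbf 1[x\approx x']\,(y-h(x))(y'-h(x'))\big],\qquad W_\D=\Pr[x\approx x'].
\]
Let $w_\D$ be the largest mass of a bin, and define
\[
\Delta_\D=W_\D+\frac{w_\D}q+\frac1{q^2},\qquad B_\D(h)=\frac{|C_\D(h)|}{\Delta_\D}.
\]
Since $|C_\D(h)|\le W_\D$, we have $B_\D(h)\in[0,1]$. Our loss is
\[
L_\D(h)=0.999\,\bar B_\D(h)+0.001\,\E_\D(y-h(x))^2.
\]
The predictor $\E_\D[y\mid x]$ has $C_\D=0$, so it minimizes both terms. On the support of $\D_X$, it is the unique minimizer of the second. Hence $L$ is unambiguous and $f$-proper for $f(x,v)=v$.

\paragraph{Evaluation is cheap.}
Fix $\D$ and $h$, and drop them from the notation. Let $S$ be a sample of size $n\ge q$. Since $|C_S|\le\Delta_S$,
\begin{equation}\label{eq:ratio}
|B_S-B|\le\frac{|C_S-C|+|\Delta_S-\Delta|}{\Delta}.
\end{equation}

The kernel defining $C$ vanishes on the diagonal, so $C_S$ is $1-1/n$ times an unbiased U-statistic of order two. The kernel has second moment at most $W$. Its conditional mean given one example has second moment at most $\E_x[\Pr_{x'}[x\approx x']^2]\le wW$. The variance formula for U-statistics gives
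\[
\mathrm{Var}(C_S)\le\frac{4wW}n+\frac{4W}{n^2}\le\frac{4q}n\Delta^2.
\]
The bias is at most $W/n$, so $\E|C_S-C|\le3\Delta\sqrt{q/n}$. The same argument bounds $\E|W_S-W|$.

Let $t\in(0,1)$. By Bernstein's inequality and a union bound over the bins,
\[
\Pr\big[|w_S-w|>t(w+1/q)\big]\le2q^2e^{-nt^2/(3q)}.
\]
Combine this with Markov's inequality for $C_S$ and $W_S$. For a suitable $n=O(q\log(q/\delta)/(t\delta)^2)$, with probability at least $1-\delta$ we have $|C_S-C|\le t\Delta$ and $|\Delta_S-\Delta|\le2t\Delta$. Then \eqref{eq:ratio} gives $|B_S-B|\le3t$. The remaining terms of $L$ are bounded averages. Hence $O(\alpha^{-2}q\log q)$ examples estimate $L_\D(h)$ to within $\alpha$ with any fixed confidence.

Inequality \eqref{eq:ratio} also shows that $|L_S(h)-L_\D(h)|$ is at most $O(q^2)$ times the total variation distance between $\D$ and the empirical distribution, for all $h$ at once. As $\X$ is finite, $L$ has uniform convergence.

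\paragraph{Learning is expensive.}
Give each of $\sa$, $\sB$ and $Z$ mass $\gamma/2$, spread uniformly within $Z$. Put the remaining mass on $\mathsf o$. Both groups have mass $\gamma$. Choose independent uniform bits $y_1,\dots,y_{q^2}$, and give every point of bin $i$ the label $y_i$. Points outside $Z$ have label $0$.

For a predictor $h$, let $\bar h_i$ be its average on bin $i$, and put $e(h)=q^{-2}\sum_i(y_i-\bar h_i)^2$. Under either $\D_g$, every bin has mass $w=1/(2q^2)$. Hence $W_{\D_g}\le1/(4q^2)$ and $\Delta_{\D_g}\le2/q^2$. Summing over all pairs in each bin and subtracting the diagonal,
\[
C_{\D_g}(h)\ge\sum_iw^2\Big((y_i-\bar h_i)^2-\frac1{32}\Big)=\frac{e(h)-1/32}{4q^2}.
\]
If $e(h)\ge1/16$, it follows that $B_{\D_g}(h)\ge1/256$ on both groups. By Claim~\ref{claim:gadget}, one group then has excess loss at least $0.999/256-0.001>1/500$.

Suppose a learner uses at most $q^2/\gamma$ labeled examples. Each bin is absent from its sample with probability at least $1/2$. Given that bin $i$ is absent, $y_i$ is uniform and independent of the output, so $(y_i-\bar h_i)^2$ has conditional mean at least $1/4$. Thus $\E\,e(h)\ge1/8$. Since $e(h)\le1$, we get $\Pr[e(h)\ge1/16]\ge1/16$. For some fixed choice of the bits, the learner therefore fails with probability at least $1/16>1/20$. The marginal $\D_X$ does not depend on the bits.\qed

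\subsection{Proof of Theorem~\ref{thm:uncountable} (compatible but not learnable)}

\paragraph{The loss.}
Let $\sa=0$ and $\sB=1$, and let $Z$ be the set of irrationals in $(0,1)$. Continued fractions identify $Z$ homeomorphically with $\mathbb N^{\mathbb N}$. Write $x(i)$ for the $i$th coordinate of $x\in Z$. For $v\in Z$, let
\[
E_v=\{x\in Z:\ x(i)\le v(i)\text{ for all but finitely many }i\}.
\]
For rational $v$, let $E_v=\emptyset$. These sets have three properties.
\begin{enumerate}
\item[(1)] Each $E_v$ is meager in $Z$. For $v\in Z$, it is the union over $j$ of the closed, nowhere dense sets $\{x:x(i)\le v(i)\text{ for all }i\ge j\}$.
\item[(2)] Every finite Borel measure $\nu$ on $Z$ is concentrated on some $E_v$. To see this, choose $v(i)$ with $\nu\{x:x(i)>v(i)\}\le2^{-i}$ and apply the Borel--Cantelli lemma.
\item[(3)] If $v'\in E_v$, then $E_{v'}\subseteq E_v$.
\end{enumerate}
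Let $L=\bar B$, where
\[
B_\D(h)=\Pr_{x,x'\sim\D_X}\big[x,x'\in Z,\ x\ne x',\ x\notin E_{h(x')}\big].
\]
The empirical loss $B_S(h)$ has bias at most $1/|S|$, and changing one example changes it by at most $2/|S|$. McDiarmid's inequality and a union bound give uniform convergence. By (2), for every $\D$ some constant predictor has zero loss on all groups of positive mass, so $L$ is compatible. This argument applies to infinite $\G$ and $\cH$ as well.

\paragraph{No learner exists.}
Fix a Borel learner that uses $n$ examples and coins $\omega$. All labels will be $0$. For $t=(x_1,\dots,x_n,x')\in\X^{n+1}$, let $v(t,\omega)$ be its prediction at $x'$ after training on $x_1,\dots,x_n$. Put
\[
M_t=\big\{x\in Z:\ \Pr_\omega[x\in E_{v(t,\omega)}]>0\big\}.
\]
The relation $x\in M_t$ is Borel in $(t,x)$. Apply (2) to the law of $v(t,\omega)$ restricted to $Z$. This gives $v^*$ such that, almost surely, $v(t,\omega)$ is rational or lies in $E_{v^*}$. By (3), $M_t\subseteq E_{v^*}$, so $M_t$ is meager by (1).

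Let $J=4n+4$. Call $(z_1,\dots,z_J)\in Z^J$ \emph{bad} if two coordinates coincide, or if $z_j\in M_t$ for some $j$ and some $t$ whose entries lie in $\{\sa,\sB\}\cup\{z_i:i\ne j\}$. The bad tuples form a finite union of Borel sets, each of which has only meager sections along one coordinate. The Kuratowski--Ulam theorem \cite[Theorem~8.41]{Kec95} implies that a Borel subset of a product of two Polish spaces is meager if all its sections along one factor are meager. Thus the bad tuples form a meager set. By the Baire category theorem, some tuple is not bad.

Fix such a tuple. Let $\D_X$ give mass $1/3$ to each of $\sa$ and $\sB$, and mass $1/(3J)$ to each $z_j$. There are finitely many possible samples. Hence, with probability one, the learner's output satisfies $z_j\notin E_{h(z_i)}$ whenever $i\ne j$ and $z_j$ is absent from the sample. On both groups,
\[
B_{\D_g}(h)\ge\frac14\Big(1-\frac nJ\Big)\Big(1-\frac1J\Big)\ge\frac9{64}>\frac18.
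\]
By Claim~\ref{claim:gadget}, with probability one the excess loss is greater than $1/8$ on a group of mass $2/3$.\qed

\end{document}
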